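# The Sample Complexity of Robust Linear Classification on Separated Data in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn an adversarially robust classifier from data that some halfspace separates robustly. The size of the data and the margin may be measured in any norm, and the perturbation set may be any symmetric compact convex set. The answer is a combinatorial parameter $s$: the largest fat-shattering dimension of a set of linear classifiers that share one nearly optimal attack. Every algorithm has expected robust loss $\Omega(s/n)$, and a majority vote of $O(\log n)$ max-margin classifiers has expected robust loss $O(s/n)$. The two bounds differ only by universal constants, in the loss and in the radius of the data. Up to logarithms, the same parameter governs proper and agnostic learning.

We then compute $s$ for Euclidean data and $\ell_p$ attacks, for all $p\in[1,\infty]$, jointly in the dimension, the attack radius $r$ and the robust margin $\gamma$. For fixed $r$, the optimal dimension-free loss is $\Theta(\gamma^{-2}/n)$ when $p<2$ and $\Theta(\gamma^{-2/p}/n)$ when $p\ge2$. In particular, $\ell_\infty$ robustness has a dimension-free rate even when the robust margin is zero.

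## 1 Introduction

The best known examples in which robustness requires extra data involve overlapping classes [SST+18, DWR20]. Many real datasets, however, are well separated [YRZ+20]. Bhattacharjee, Jha and Chaudhuri [BJC21] therefore studied distributions on which some linear classifier is perfectly robust. They showed that when there is no room to spare, a learner that outputs a halfspace can have robust loss $\Omega(d/n)$, even though standard loss $O(1/n)$ is achievable. When there is room $\gamma$ to spare, their adversarial perceptron has robust loss $O(\rho_r^2/n)$. Here the *robust aspect ratio* $\rho_r$ is the diameter of the perturbed data divided by $\gamma$.

These results show that the amount of separation matters, but they do not say how it determines the sample complexity. The bounds $d/n$ and $\rho_r^2/n$ both ignore the shape of the perturbation set, and the smaller of the two can exceed the truth by an unbounded factor. We ask: which property of the attack, the data and the margin determines the number of samples needed?

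We answer this for every norm and every symmetric compact convex perturbation set $U$. Against a weight vector $w$, the best attack is the $u\in U$ that maximizes $\langle w,u\rangle$. Fix $u$ instead, and collect all weight vectors against which $u$ is optimal up to the margin. The *shared-attack dimension* $s(R,\gamma)$ is the largest fat-shattering dimension of such a collection on the ball of radius $R$. We prove that the minimax expected robust loss $\mathcal E_n(R,\gamma)$ satisfies
$$
\frac1{48}\min\Big\{1,\frac{s(R/3,\gamma)}{n}\Big\}\;\le\;\mathcal E_n(R,\gamma)\;\le\;C\,\frac{s(LR,\gamma)+1}{n},
$$
where $C$ and $L$ are universal constants and the lower bound assumes $s(R/3,\gamma)\ge4$. Thus robust learning is as hard as standard large-margin learning among classifiers that share an attack, and no harder.

The lower bound holds for all algorithms, whatever they output. The upper bound is attained by bagging max-margin classifiers, and the algorithm needs to know neither $R$ nor $\gamma$. The main step is to show that $O(s)$ training points determine a nearly optimal attack on the max-margin classifier of the entire sample.

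The dimension can be computed. In the setting of [BJC21], with Euclidean data and $\ell_p$ attacks of radius $r$, we evaluate it for every $p$. For the three most common attacks it is, up to universal constants,
$$
\ell_1:\ \min\Big\{d,\frac{R^2}{\gamma^2}\Big\},\qquad
\ell_2:\ \min\Big\{d,\frac{R^2}{\gamma(r+\gamma)}\Big\},\qquad
\ell_\infty:\ \min\Big\{d,\frac{R^2}{(r+\gamma)^2}\Big\}.
$$

### 1.1 Related Work

The closest work is [BJC21], with which we compare in Sections 3.1 and 4.3. For linear classifiers, [CBM18] bounds the robust VC dimension by $d+1$, and [YRB19] bounds the robust Rademacher complexity. Efficient algorithms are studied in [MGDS20]. Learning with a gap between the separation and the attack radius is studied in [DKM20, APU23]. None of these works determines the minimax rate as a function of the gap and the shape of the attack.

For general classes, [MHS19] introduced the robust shattering dimension as a lower bound. Later, [MHS22] characterized robust learnability through orientations of a graph on all realizable samples, a quantity that is hard to evaluate. Our results imply that for halfspaces with a margin, the simple shattering lower bound is already tight up to a constant dilation of the data.

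Recently, Montasser [Mon26] and Hanneke and Shaeiri [HS26] showed that every VC class is robustly learnable at its standard rate. For halfspaces this rate is $d/n$, whatever the margin. The use of bagging with a leave-one-out analysis for robust learning is due to [Mon26], following [Lar23] in the standard setting. We use the same outline, but need a different argument to replace $d$ by $s$.

Without an adversary, large-margin learning in normed spaces is governed by the fat-shattering dimension of the whole dual ball [Gur01, MS04, ALMW26]. This is the case $U=\{0\}$ of our dimension. Coresets for Euclidean max-margin separation appear in [HRZ07, GJ09]. Together with sample compression, those of [GJ09] give our upper bound for $p=2$ up to a logarithm.

## 2 Preliminaries

We work over $\mathbb R^d\times\{\pm1\}$. Fix any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and balls $B_R=\{x:\|x\|\le R\}$. Fix a nonempty compact convex set $U=-U$, which need not be related to the norm, and let
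$$\varphi(w)=\max_{u\in U}\langle w,u\rangle .$$
The letters $c,C$ denote universal positive constants that may change from line to line. We make the usual measurability assumptions.

### 2.1 Robust Loss and Robust Margin

**Definition 1.** A classifier $f$ is **astute** at $(x,y)$ if $f(x+u)=y$ for all $u\in U$. Its **robust loss** $\mathcal L_U(f,\mathcal D)$ is the probability that it is not astute at $(x,y)\sim\mathcal D$.

Let $f_{w,b}$ predict $+1$ exactly when $\langle w,x\rangle\ge b$, and put
$$\mu_{w,b}(x,y)=y(\langle w,x\rangle-b)-\varphi(w).$$
If $\mu_{w,b}(x,y)>0$, then $f_{w,b}$ is astute at $(x,y)$.

**Definition 2.** For $\gamma>0$, the family $\mathcal F(R,\gamma)$ consists of the distributions on $B_R\times\{\pm1\}$ with **robust margin** at least $\gamma$. This means that $\mu_{w,b}\ge\gamma$ almost surely for some $(w,b)$ with $\|w\|_*\le1$. The family $\mathcal F(R,0)$ consists of the distributions on $B_R\times\{\pm1\}$ on which some $f_{w,b}$ has robust loss zero.

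For the Euclidean norm and an $\ell_p$ ball $U$, this is the robust margin of [BJC21].

**Definition 3.** The **minimax expected robust loss** is
$$\mathcal E_n(R,\gamma)=\inf_{A}\ \sup_{\mathcal D\in\mathcal F(R,\gamma)}\ \mathbb E_{S\sim\mathcal D^n}\,\mathcal L_U(A_S,\mathcal D),$$
where $A$ ranges over all randomized algorithms with arbitrary output classifiers.

### 2.2 The Shared-Attack Dimension

A class $G$ of real functions **$t$-shatters** $x_1,\dots,x_N$ if there are thresholds $\theta_i$ such that, for every $\sigma\in\{\pm1\}^N$, some $g\in G$ has $\sigma_i(g(x_i)-\theta_i)\ge t$ for all $i$. We write $\mathrm{fat}_t(G;X)$ for the size of the largest $t$-shattered subset of $X$, and omit $X$ when it is clear. A vector $w$ is identified with the function $\langle w,\cdot\rangle$.

**Definition 4.** For $u\in U$ and $\gamma\ge0$, let
$$K_{u,\gamma}=\{w:\ \gamma\|w\|_*\le1,\ \ \varphi(w)-\langle w,u\rangle\le1\}.$$
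The **shared-attack dimension** is
$$s(R,\gamma)=\max_{u\in U\cap B_R}\mathrm{fat}_1(K_{u,\gamma};B_R).$$

Weights are scaled here so that the margin is $1$. The first constraint is the usual norm bound. The second says that $u$ is within one margin of the best attack on $w$. The set $K_{u,\gamma}$ is convex and contains $0$. The dimension is at most $d$, is nondecreasing in $R$, and is nonincreasing in $\gamma$. Since a shattering uses finitely many vectors, $s(R,0)=\lim_{\gamma\downarrow0}s(R,\gamma)$.

## 3 Lower Bounds

**Theorem 5.** For every norm, every $U$, and all $R>0$, $\gamma\ge0$ and $n\ge1$, if $s(R/3,\gamma)\ge4$ then
$$\mathcal E_n(R,\gamma)\ge\frac1{48}\min\Big\{1,\frac{s(R/3,\gamma)}n\Big\}.$$

The proof is in Appendix B.

### 3.1 Comparison with [BJC21]

The lower bound of [BJC21] concerns $\gamma=0$, and its proof treats algorithms that return a halfspace. Theorem 5 covers all margins and all algorithms.

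With the constructions of Appendix E, it gives loss $\Omega(\min\{1,d/n\})$ at $\gamma=0$. For this one takes $r=R/12$ when $p<\infty$, and $r=R/(12\sqrt d)$ when $p=\infty$. The weight vectors in those constructions have $\varphi(w)/\|w\|_2=\Omega(R)$, so the hard distributions have standard margin $\Omega(R)$. The gap between standard and robust learning found in [BJC21] therefore persists for improper learners.

### 3.2 Intuition behind Theorem 5

Suppose $K_{u,\gamma}$ shatters some points. Move the positive points by $u$ and the negative points by $-u$. Because $u$ is a nearly optimal attack on every classifier in $K_{u,\gamma}$, this one shift makes all the labelings robustly separable. The adversary can undo the shift. A robust learner must therefore predict the labels of a shattered set.

## 4 Upper Bounds

For a sample $T$ containing both labels, let
$$m(T)=\max_{\|w\|_*\le1,\ b}\ \min_{(x,y)\in T}\mu_{w,b}(x,y)$$
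be its maximum robust margin. This is a convex program, and we only need to solve it within a factor of two. Let $f_T=f_{w_T,b_T}$, where $\|w_T\|_*\le1$ and $\mu_{w_T,b_T}\ge m(T)/2$ on $T$. The pair $(w_T,b_T)$ may be chosen by any fixed rule that ignores the order of $T$. If $T$ lacks a label, let $f_T$ be a fixed constant classifier that agrees with $T$.

> **Algorithm 1: Bagged-Robust-Max-Margin**
>
> 1. **Input:** a sample $S$ of size $n$.
> 2. For $j=1,\dots,\lceil8\ln(n+1)\rceil$, form $T_j$ by keeping each point of $S$ independently with probability $1/2$.
> 3. Return the majority vote of the classifiers $f_{T_j}$.

Our main result is that this algorithm matches Theorem 5.

**Theorem 6.** There are universal constants $C$ and $L$ with the following property. For every norm, every $U$, all $R>0$ and $\gamma\ge0$, and every $\mathcal D\in\mathcal F(R,\gamma)$, Algorithm 1 has expected robust loss at most
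$$C\,\frac{s(LR,\gamma)+1}{n}.$$

As is usual for scale-sensitive dimensions, Theorems 5 and 6 evaluate $s$ at scales that differ by a constant. For a general norm the two values need not be comparable. For the Euclidean norm they are comparable once the attack is small relative to the data.

**Corollary 7.** Let the norm be Euclidean, let $U\subseteq B_{R/3}$, and suppose $s(R/3,\gamma)\ge4$. Then, with universal constants,
$$\mathcal E_n(R,\gamma)=\Theta\big(\min\{1,\ s(R,\gamma)/n\}\big).$$

Both results are proved in Appendix C.

### 4.1 Intuition behind Theorem 6

The dimension controls each set $K_{u,\gamma}$ separately, while the union of these sets can be far more complex. So the task is to locate $u$.

By duality, $m(T)$ is the distance from $U$ to the convex hull of the half-differences between positive and negative points. We call the nearest point of $U$ the *anchor* of $T$. If a subsample has margin at most $2m(T)$, then its anchor is a nearly optimal attack on $f_T$. We show that such a subsample exists with only $O(s)$ points. To find it, we sparsify the dual solution against $K_{u,\gamma}$ alone. This suffices because any other weight vector loses at least as much to its own best attack as it gains from the sparsification error.

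Finally, suppose $N$ points are leave-one-out errors of the vote. After conditioning on all the other points, only $(eN/s)^{O(s)}$ anchors remain possible. A union bound then forces $N=O(s)$, with no factor of $\log n$.

### 4.2 Generalization to Proper and Agnostic Learning

The same dimension applies when the output must be a halfspace, and when only part of the data is separated. For $\gamma>0$, let
$$\mathrm{OPT}_\gamma(\mathcal D)=\inf_{\|w\|_*\le1,\ b}\ \Pr_{\mathcal D}[\mu_{w,b}<\gamma].$$

**Theorem 8.** Let $\bar s=s(LR,\gamma)+1$ and $n\ge2$.

1. For every $\mathcal D\in\mathcal F(R,\gamma)$, the single classifier $f_S$ has expected robust loss $O(\bar s\log^2n/n)$.
2. Let $\gamma>0$, and let $\mathcal D$ be any distribution on $B_R\times\{\pm1\}$. If $T$ is a largest subsample of $S$ with robust margin at least $\gamma$, then $f_T$ has expected robust loss at most $\mathrm{OPT}_\gamma(\mathcal D)+O\big(\sqrt{\bar s\log^2n/n}\big)$.
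3. If $\gamma>0$ and $s(R/3,\gamma)\ge4$, then for every algorithm there is a distribution $\mathcal D$ on $B_R\times\{\pm1\}$ on which its expected robust loss is at least $\mathrm{OPT}_\gamma(\mathcal D)+c\min\{1,\sqrt{s(R/3,\gamma)/n}\}$.

We do not know whether the logarithms can be removed. The learner in part 2 is not claimed to be efficient.

### 4.3 Sharp Rates for $\ell_p$ Attacks

We now take the Euclidean norm and $U=\{u:\|u\|_p\le r\}$. Let $1/p+1/q=1$, and choose units so that $R=1$. Define
$$
\Psi_p(d,r,\gamma)=
\begin{cases}
\min\big\{d,\ \gamma^{-2},\ d^{2/p-1}r^{-2/q}\gamma^{-2/p}\big\}, & 1\le p\le2,\\[3pt]
\min\big\{d,\ \gamma^{-2},\ r^{-2}\gamma^{-2/p},\ \big(\Lambda\,(r\gamma)^{1-p}\big)^{2/(3p-4)}\big\}, & 2<p<\infty,\\[3pt]
\min\big\{d,\ \gamma^{-2},\ r^{-2}\big\}, & p=\infty,
\end{cases}
$$
where $\Lambda=\min\{d^{1/2-1/p},1/r\}$. Negative powers of $0$ are read as $\infty$.

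**Theorem 9.** Let $d\ge4$, $0<r\le1/12$ and $0\le\gamma\le1/12$. With constants depending only on $p$,
$$\mathcal E_n(1,\gamma)=\Theta\big(\min\{1,\ \Psi_p(d,r,\gamma)/n\}\big),$$
and Algorithm 1 attains this rate.

The proof is in Appendix E. The table shows the worst case over $d$ of the coefficient of $1/n$, for fixed $r$.

| Attack | Earlier bound $\min\{d,\rho_r^2\}$ | Optimal coefficient |
|---|---|---|
| $1\le p<2$ | $\gamma^{-2}$ | $\gamma^{-2}$ |
| $p=2$ | $\gamma^{-2}$ | $\gamma^{-1}$ |
| $2<p<\infty$ | unbounded | $\gamma^{-2/p}$ |
| $p=\infty$ | unbounded | $1$ |

In high dimension, the perceptron bound is thus optimal exactly when $p<2$, and the optimal exponent jumps at $p=2$. At zero robust margin, a dimension-free rate exists only for $p=\infty$.

Our proofs use the fact that all perturbation sets are translates of one set. They do not cover kernel classifiers attacked in the input space.

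## A Facts about Fat-Shattering

Apart from textbook tools, our upper bounds use two published results. The second is needed only for Theorem 8.

**Fact 10** [MV03, Theorem 1]. There are universal constants $c_0,C>0$ such that the following holds. For every class $G$ of $[-1,1]$-valued functions, every probability measure $\nu$ and every $0<\varepsilon<1$, the class $G$ has an $\varepsilon$-net in $L_2(\nu)$ of size at most $(2/\varepsilon)^{C\,\mathrm{fat}_{c_0\varepsilon}(G)}$.

**Fact 11** [SBWA98, Bar98]. Let $G$ be a class of $[0,1]$-valued functions with $\mathrm{fat}_{1/64}(G)\le v$, where $v\ge1$. Let $P_m$ be the empirical measure of $m\ge2$ independent draws from $P$, and put $\eta=(v\log^2m+\log(1/\delta))/m$. With probability at least $1-\delta$, every $g\in G$ satisfies
$$P(g=1)\le P_m(g>0)+C\sqrt\eta,$$
and every $g\in G$ that vanishes on the sample satisfies $P(g=1)\le C\eta$.

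We write $[a]_0^1$ for $a$ truncated to $[0,1]$. Truncating a class to an interval does not increase its fat-shattering dimension.

**Lemma 12.** Let $K\subseteq\mathbb R^d$ and $v=\mathrm{fat}_t(K;B_R)$.

1. The class $\{\langle w,\cdot\rangle+\theta:\ w\in K,\ \theta\in\mathbb R\}$ has $\mathrm{fat}_t\le2v+1$ on $B_R$.
2. The set $K$ $t$-shatters some $\lfloor v/2\rfloor$ points of $B_R$ with all thresholds equal to zero.
3. If $K$ is compact and convex, then $\mathrm{fat}_{4t}(K-K;B_R)\le8v$.

*Proof.* (1) Split a shattered set into pairs $(x,x')$, and use only the sign patterns that are opposite on each pair. The constant $\theta$ cancels, so $K$ $t$-shatters the points $(x-x')/2\in B_R$.

(2) Split a shattered set into pairs $(x,x')$ with thresholds $(\theta,\theta')$. Choose $\lambda,\lambda'$ with $|\lambda|+|\lambda'|=1$ and $\lambda\theta+\lambda'\theta'=0$. The signs $(\sigma\,\mathrm{sign}\,\lambda,\ \sigma\,\mathrm{sign}\,\lambda')$ on the pair give $\sigma\langle w,\lambda x+\lambda'x'\rangle\ge t$.

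(3) We use the averaging argument behind the Rogers–Shephard inequality. Suppose $K-K$ $4t$-shatters $N$ points, and let $Q\subseteq\mathbb R^N$ be the set of value vectors of $K$ on them. If $f_\sigma\in Q-Q$ realizes $\sigma$, then $h=(f_\sigma-f_{-\sigma})/2\in Q-Q$ has $\sigma_ih_i\ge4t$ for all $i$. Comparing support functions gives $Q-Q\supseteq[-4t,4t]^N$. In particular, $Q$ has positive volume.

Given $\sigma$, write $4t\sigma=b'-b$ with $b,b'\in Q$. Every $z\in\frac34Q+\frac14b\subseteq Q$ satisfies $z+t\sigma\in Q$. So a uniformly random $z\in Q$ satisfies $z+t\sigma\in Q$ with probability at least $(3/4)^N$. Hence some $z$ does so for at least $(3/2)^N$ sign vectors. This family of sign vectors has VC dimension at most $v$. By the Sauer–Shelah lemma,
$$(3/2)^N\le\sum_{j\le v}\binom Nj\le4^v(5/4)^N,$$
and so $N\le8v$. ∎

## B Proof of Theorem 5

Let $N=\lfloor s(R/3,\gamma)/2\rfloor\ge2$. By Lemma 12(2), there are $u\in U\cap B_{R/3}$, points $z_1,\dots,z_N\in B_{R/3}$, and vectors $w_\sigma\in K_{u,\gamma}$ with $\sigma_i\langle w_\sigma,z_i\rangle\ge1$. Put
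$$x_i^y=2z_i+yu\in B_R .$$
Then
$$\mu_{w_\sigma,0}(x_i^{\sigma_i},\sigma_i)=2\sigma_i\langle w_\sigma,z_i\rangle-\big(\varphi(w_\sigma)-\langle w_\sigma,u\rangle\big)\ge1.\tag{1}$$
Every distribution on $\{(x_i^{\sigma_i},\sigma_i)\}_{i\le N}$ therefore lies in $\mathcal F(R,\gamma)$. The witness is $\gamma w_\sigma$ if $\gamma>0$, and $w_\sigma$ if $\gamma=0$. Also $2z_i\in x_i^y+U$ for both labels $y$, so a classifier that is astute at $(x_i^{\sigma_i},\sigma_i)$ must label $2z_i$ by $\sigma_i$.

The rest is the standard shattering argument, as in [MHS19]. Draw $\sigma$ uniformly. Give each index $i\ge2$ mass $\theta=\min\{1/N,1/(2n)\}$, and give index $1$ the remainder. Each $i\ge2$ is absent from the sample with probability $(1-\theta)^n\ge1/2$. On that event the output is independent of $\sigma_i$, so it mislabels $2z_i$ with probability $1/2$. The expected robust loss is therefore at least
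$$\frac{(N-1)\theta}4\ge\min\Big\{\frac18,\frac N{16n}\Big\}.$$
Since $N\ge s(R/3,\gamma)/3$, the theorem follows. ∎

## C Proofs for Algorithm 1

Section C.1 shows that a small subsample determines an attack on the max-margin classifier. Section C.2 turns this into a leave-one-out bound. Section C.3 deduces Theorem 6, Corollary 7 and Theorem 8.

We use the following approximate Carathéodory lemma as a tool. Appendix D contains a full proof.

**Lemma 13.** There is a universal constant $C_0\ge1$ such that the following holds. Let $K\ni0$ be compact and convex, and let $v=\mathrm{fat}_t(K;B_R)$. Let $P\subseteq B_R$ be finite, and let $a\in\mathrm{conv}\,P$. Then some convex combination $a'$ of at most $C_0(v+1)$ points of $P$ satisfies $|\langle w,a'-a\rangle|\le C_0t$ for all $w\in K$.

Fix $R$ and $\gamma$, and set
$$c_1=\min\{c_0/32,\ 1/64\},\qquad L=\max\{C_0,\ 4/c_1\},\qquad\bar s=s(LR,\gamma)+1,\qquad k=\lceil2C_0\bar s\rceil .$$

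Call a sample $T$ in $B_R\times\{\pm1\}$ *separated* if it lacks a label, or if $m(T)\ge\gamma$ and $m(T)>0$. Subsamples of a separated sample are separated. A sample from $\mathcal D\in\mathcal F(R,\gamma)$ is almost surely separated. For $\gamma=0$, this holds because $\mu_{w,b}\ge0$ on its positive points and $\mu_{w,b}>0$ on its finitely many negative points, so we can decrease $b$ slightly.

### C.1 Anchors

Suppose $T$ has both labels, and let
$$P_T=\{(x-x')/2:\ (x,+1),(x',-1)\in T\}\subseteq B_R.$$
Optimizing over $b$ and applying the minimax theorem, as in the usual geometric form of SVM duality [BB00], gives
$$m(T)=\max_{\|w\|_*\le1}\ \min_{a\in\mathrm{conv}P_T}\big(\langle w,a\rangle-\varphi(w)\big)=\min_{a\in\mathrm{conv}P_T,\ u\in U}\|a-u\|.\tag{2}$$
Fix a minimizing pair $(a(T),u(T))$, and call $u(T)$ the **anchor** of $T$. Since $0\in U$, we have $m(T)\le R$, and hence $\|u(T)\|\le2R\le LR$. If $T$ lacks a label, put $u(T)=0$.

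**Lemma 14.** Every separated sample $T$ with both labels has a subsample $T_0$ with both labels such that $|T_0|\le k$ and $m(T_0)\le2m(T)$.

*Proof.* Write $m,a,u$ for $m(T),a(T),u(T)$. The set $K=K_{u,m}$ is compact because $m>0$, and
$$\mathrm{fat}_{1/L}(K;B_R)=\mathrm{fat}_1(K;B_{LR})\le s(LR,\gamma).$$
Lemma 13 gives a convex combination $a'$ of at most $C_0\bar s$ points of $P_T$ such that $\langle w,a'-a\rangle\le C_0/L\le1$ for all $w\in K$. Let $T_0$ consist of the examples that form those points.

Take any $w$ with $\|w\|_*\le1$, and let $D=\varphi(w)-\langle w,u\rangle\ge0$. Then $w/(m+D)\in K$, so $\langle w,a'-a\rangle\le m+D$. Hence
$$\langle w,a'\rangle-\varphi(w)=\langle w,a'-a\rangle+\langle w,a-u\rangle-D\le(m+D)+m-D=2m .$$
By (2), $m(T_0)\le2m$. ∎

For $u\in U\cap B_{2R}$ and $y\in\{\pm1\}$, define a class of functions on $B_R\times\{\pm1\}$ by
$$G_u^y=\Big\{(x,y')\mapsto\mathbf 1\{y'=y\}\,\big[\theta-4y\langle w,x\rangle\big]_0^1\ :\ w\in K_{u,\gamma},\ \theta\in\mathbb R\Big\}.$$
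By Lemma 12(1) and $L\ge4/c_1$,
$$\mathrm{fat}_{c_1}(G_u^y)\le2\,\mathrm{fat}_{c_1/4}(K_{u,\gamma};B_R)+1\le2\bar s.\tag{3}$$

**Lemma 15.** Every separated sample $T$ has a subsample $T_0$ of size at most $k$ with the following property. Whenever $T_0\subseteq T'\subseteq T$ and $y\in\{\pm1\}$, some $g\in G^y_{u(T')}$ vanishes on $T$ and equals $1$ at every example of label $y$ at which $f_T$ is not astute.

*Proof.* If $T$ lacks a label, take $T_0=\emptyset$ and $w=0$. Take $\theta=0$ if $f_T\equiv y$, and $\theta=1$ otherwise.

If $T$ has both labels, take $T_0$ from Lemma 14. Write $m=m(T)$, $a'=a(T')$ and $u'=u(T')$. Then
$$\|a'-u'\|=m(T')\le m(T_0)\le2m.$$
Since $a'\in\mathrm{conv}\,P_T$ and $\mu_{w_T,b_T}\ge0$ on $T$, we have $\varphi(w_T)\le\langle w_T,a'\rangle$. Therefore
$$\varphi(w_T)-\langle w_T,u'\rangle\le\langle w_T,a'-u'\rangle\le2m .$$
As $m\ge\gamma$, it follows that $w_T/(2m)\in K_{u',\gamma}$. So the function
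$$g(x,y')=\mathbf 1\{y'=y\}\,\big[1-2\mu_{w_T,b_T}(x,y)/m\big]_0^1$$
lies in $G_{u'}^y$. It vanishes on $T$, where $\mu_{w_T,b_T}\ge m/2$. It equals $1$ at every $(x,y)$ with $\mu_{w_T,b_T}(x,y)\le0$. ∎

### C.2 The Leave-One-Out Bound

We identify subsamples with their index sets.

**Lemma 16.** Let $S$ be a separated sample, and let $T$ be a uniformly random subset of $S$. Call $i\in S$ *bad* if
$$\Pr[f_T\text{ is not astute at }(x_i,y_i)\mid i\notin T]\ge1/4 .$$
Then at most $C\bar s$ indices are bad.

*Proof.* Let $B$ be the set of bad indices and let $N=|B|$. We may assume $N\ge k$.

The expected number of indices in $B$ at which $f_T$ is not astute is at least $N/8$. So the event $E$ that there are at least $N/16$ such indices has probability at least $1/16$. Fix a value $O$ of $T\setminus B$ given which $E$ still has probability at least $1/16$. We condition on this value. The set $T\cap B$ remains a uniformly random subset of $B$.

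On $E$, at least $N/32$ of the failures in $B$ share a label $y$. Apply Lemma 15 with $T'=O\cup I$, where $I=T_0\cap B$. It shows that, for some $y$ and some $I\subseteq B$ with $|I|\le k$, the following event occurs.

> $E_{I,y}$: some $g\in G^y_{u(O\cup I)}$ vanishes on $T\cap B$ and equals $1$ on at least $N/32$ indices of $B$.

Fix $I$ and $y$. The class $G^y_{u(O\cup I)}$ no longer depends on $T$. By (3) and Fact 10, it has a $\frac1{32}$-net of size $e^{C\bar s}$ in $L_2$ of the uniform measure on $B$.

Suppose $g$ witnesses $E_{I,y}$, and let $g'$ be a net element within $1/32$ of it. Then $|g-g'|\ge1/2$ on at most $N/256$ indices. So the set $J=\{i\in B:g'(x_i,y_i)\ge1/2\}$ satisfies
$$|J|\ge7N/256,\qquad|J\cap T|\le N/256\le|J|/7 .$$
For a fixed $g'$ with $|J|\ge7N/256$, Hoeffding's inequality bounds the probability of $|J\cap T|\le|J|/7$ by $e^{-|J|/4}\le e^{-N/150}$.

A union bound over $y$, $I$ and $g'$ now gives
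$$\frac1{16}\le2\Big(\frac{eN}k\Big)^ke^{C\bar s}\,e^{-N/150}.$$
Since $k=\Theta(\bar s)$, this forces $N=O(\bar s)$. ∎

### C.3 Putting It All Together

*Proof of Theorem 6.* Let $\pi(S;x,y)$ be the probability, over a uniformly random $T\subseteq S$, that $f_T$ is not astute at $(x,y)$. Apply Lemma 16 to the $n$ training points together with the test point. By exchangeability,
$$\Pr[\pi(S;x,y)\ge1/4]\le C\bar s/(n+1).$$

Suppose $\pi(S;x,y)<1/4$, and let $M=\lceil8\ln(n+1)\rceil$ be the number of voters. By Hoeffding's inequality, more than half of them are astute at $(x,y)$, except with probability $e^{-M/8}\le1/(n+1)$. In that case the majority vote is astute at $(x,y)$. The expected robust loss is thus at most $(C\bar s+1)/(n+1)$. ∎

*Proof of Corollary 7.* Suppose $K_{u,\gamma}$ $1$-shatters $N$ points of $B_{LR}$. Form $\lfloor N/h\rfloor$ disjoint groups of size $h=\lceil9L^2\rceil$. In each group, choose signs with $\|\sum_i\epsilon_ix_i\|_2\le LR\sqrt h$, which is possible by averaging over random signs. The points $\frac1h\sum_i\epsilon_ix_i$ lie in $B_{R/3}$ and are again $1$-shattered. Since $u\in B_{R/3}$, we get
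$$s(LR,\gamma)\le h\,(s(R/3,\gamma)+1).$$
Now apply Theorems 5 and 6. ∎

*Proof of Theorem 8.* For parts 1 and 2 we may assume $k\le n/2$, since otherwise the bounds are trivial. For each index set $I$ with $|I|\le k$ and each label $y$, condition on the examples in $I$. Apply Fact 11 to $G^y_{u(I)}$ and the remaining examples, using (3) and $\delta=\frac1{2n}(n+1)^{-k}$. With probability at least $1-1/n$, all these bounds hold at once, with $\eta=O(\bar s\log^2n/n)$.

Let $T\subseteq S$ be separated. Lemma 15 with $T'=T_0$ gives functions $g^+$ and $g^-$ that vanish on $T$, have disjoint supports, and satisfy
$$\mathcal L_U(f_T,\mathcal D)\le\Pr[g^+=1]+\Pr[g^-=1].$$
For $T=S$, the right side is $O(\eta)$, which proves part 1. In general it is at most $(n-|T|)/(n-k)+O(\sqrt\eta)$. For any $(w,b)$ with $\|w\|_*\le1$, the examples with $\mu_{w,b}\ge\gamma$ form a separated subsample. So a largest separated subsample has $\mathbb E[n-|T|]\le n\,\mathrm{OPT}_\gamma(\mathcal D)$. This proves part 2.

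For part 3, use the points of Appendix B. Map a distribution on $[N]\times\{\pm1\}$ to a distribution $\mathcal D$ through $(i,y)\mapsto(x_i^y,y)$. By (1), $\mathrm{OPT}_\gamma(\mathcal D)$ is at most the Bayes error of the original distribution. The robust loss of any $f$ is at least the error of $i\mapsto f(2z_i)$. The claim now follows from the classical lower bound $c\min\{1,\sqrt{N/n}\}$ on the minimax expected excess error for classification on $N\ge2$ points [DL95]. ∎

## D Proof of Lemma 13

Reducing the support of a convex combination by partial colorings is a standard approach [DNTT18, RR22]. Step 1 below is a form of the low-$M^*$ estimate from convex geometry. Step 2 obtains the partial coloring from the Borsuk–Ulam theorem, in the style of the Hobby–Rice theorem. Steps 3 and 4 keep the errors from accumulating.

Let $Q\subseteq\mathbb R^P$ be the set of value vectors of $(K-K)/(4t)$ on $P$. It is compact, convex and symmetric. By Lemma 12, both $Q$ and $Q+\mathbb R\mathbf 1$ have $\mathrm{fat}_1\le V$, where $V=16v+1$. Define the seminorm $\|\lambda\|_Q=\max_{f\in Q}\langle\lambda,f\rangle$.

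Since $K\subseteq K-K$, it suffices to show that every probability vector on $P$ is within $O(1)$, in $\|\cdot\|_Q$, of a probability vector with $O(V)$ nonzero entries.

**Step 1: a bounded section.** *There are universal constants $C_1\ge20$ and $\tau$ with the following property. Let $J\subseteq P$ have $N\ge C_1V$ elements, let $Q_J$ be the projection of $Q$ to $\mathbb R^J$, and let $\ell=\lfloor N/4\rfloor$. Then there is a linear map $\Gamma:\mathbb R^J\to\mathbb R^\ell$ such that $\|f\|_2\le\tau\sqrt N$ on $Q_J\cap\ker\Gamma$.*

Measure distances by $|f|=\|f\|_2/\sqrt N$. Put $\varepsilon=1/60$ and $\tau=1/(c_0\varepsilon)$, and let
$$\Sigma=\{f\in Q_J/\tau:\ |f|=1\}.$$
Write $f\in\Sigma$ as $f^\flat+f^\sharp$, where $f^\flat$ is $f$ truncated to $[-M,M]$.

The vector $f^\sharp$ has at most $N/M^2$ nonzero entries, and $|f^\sharp|\le1$. Such vectors have an $\varepsilon$-net of size at most $(3eM^2/\varepsilon)^{N/M^2}$. Fix a universal $M$ for which this is at most $e^{N/200}$.

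By Fact 10, applied to the vectors $f^\flat/M$ at accuracy $\varepsilon/M$, the vectors $f^\flat$ have an $\varepsilon$-net of size at most $(2M/\varepsilon)^{CV}$. This is at most $e^{N/200}$ when $C_1$ is large. Hence $\Sigma$ contains a $4\varepsilon$-net of itself of size at most $e^{N/100}$.

Let $\Gamma$ have independent standard Gaussian entries. Its operator norm exceeds $3\sqrt N$ with probability at most $e^{-N/2}$. For a fixed $f\ne0$, we have $\|\Gamma f\|_2<\frac12\sqrt\ell\,\|f\|_2$ with probability at most $e^{-\ell/4}\le e^{-N/20}$, since $\ell\ge N/5$. By a union bound over the net, some $\Gamma$ avoids all these events. For that $\Gamma$ and every $f\in\Sigma$,
$$\|\Gamma f\|_2\ge\sqrt N\big(\tfrac12\sqrt\ell-12\varepsilon\sqrt N\big)>0 .$$
If some $f\in Q_J\cap\ker\Gamma$ had $|f|>\tau$, then $f/|f|$ would lie in $\Sigma\cap\ker\Gamma$, which is impossible.

**Step 2: shrinking the support.** *If a probability vector $\alpha$ has $N'\ge2C_1V$ nonzero entries, then it is within $2\tau+1$ of a probability vector with at most $7N'/8$ nonzero entries.*

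Let $J=\{i:0<\alpha_i\le2/N'\}$. Its size $N$ is at least $N'/2$. Identify $J$ with $\{1,\dots,N\}$, and take $\ell$ and $\Gamma$ from Step 1.

Consider the unit sphere $\mathbb S^{\ell+1}$ in the space of real polynomials $\pi$ of degree at most $\ell+1$. Each such $\pi$ has at most $\ell+1$ zeros. By compactness, there is $\kappa>0$ such that every $\pi$ on the sphere has $|\pi(i)|\ge\kappa$ for at least $N-\ell-1\ge N/2$ indices $i\in J$. Let $z_i(\pi)$ be $\pi(i)/\kappa$ truncated to $[-1,1]$. Put $\lambda_i(\pi)=\alpha_iz_i(\pi)$ on $J$, and $\lambda_i(\pi)=0$ elsewhere.

Choose $\eta>0$ with $\eta\|f\|_2^2\le1$ on $Q_J$. Let $f(\pi)$ maximize $\langle\lambda(\pi),f\rangle-\eta\|f\|_2^2$ over $Q_J$. This is the Euclidean projection of $\lambda(\pi)/(2\eta)$ onto $Q_J$, so it is continuous and odd in $\pi$. By the Borsuk–Ulam theorem, the odd map
$$\pi\mapsto\Big(\Gamma f(\pi),\ \sum_i\lambda_i(\pi)\Big)\in\mathbb R^{\ell+1}$$
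vanishes at some $\pi$. For this $\pi$, Step 1 gives
$$\|\lambda\|_Q\le\langle\lambda,f(\pi)\rangle+1\le\frac{2\sqrt N}{N'}\cdot\tau\sqrt N+1\le2\tau+1 .$$
After replacing $\pi$ by $-\pi$ if necessary, $z_i=1$ for at least $N/4\ge N'/8$ indices. Then $\alpha-\lambda$ is the required probability vector.

**Step 3: concentrating half of the mass.** *Every probability vector $\alpha$ is within $4/c_0$ of $(\beta'+\beta'')/2$, where $\beta'$ and $\beta''$ are probability vectors and $\beta'$ has at most $C_2V$ nonzero entries. Here $C_2$ is universal.*

Put $\Delta_0=8/c_0$ and $G=\{[g/\Delta_0]_0^1:\ g\in Q+\mathbb R\mathbf 1\}$. Then $\mathrm{fat}_{c_0/8}(G)\le V$. Let $H$ consist of $h$ independent draws from $\alpha$. By symmetrization, Fact 10 with $\varepsilon=1/8$, and Massart's finite class lemma,
$$\mathbb E\sup_{g\in G}\Big(\frac1h\sum_{i\in H}g_i-\langle\alpha,g\rangle\Big)\le2\Big(\frac18+\sqrt{\frac{CV}h}\Big).$$
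This is at most $1/2$ for $h=C_2V$ with $C_2$ a large integer. Fix an $H$ for which the supremum is at most $1/2$.

Take $f\in Q$, and let $f_{\min}=\min_Pf$ and $\Delta=\min_Hf-f_{\min}$. If $\Delta\ge\Delta_0$, then $[(f-f_{\min})/\Delta]_0^1$ belongs to $G$, because $(\Delta_0/\Delta)f\in Q$. This function equals $1$ on $H$, so its mean under $\alpha$ is at least $1/2$. As $f-f_{\min}\ge0$, we get $\langle\alpha,f\rangle\ge f_{\min}+\Delta/2$. If $\Delta<\Delta_0$, we use only $\langle\alpha,f\rangle\ge f_{\min}$. In both cases,
$$\tfrac12\min_Hf+\tfrac12\min_Pf-\langle\alpha,f\rangle\le\Delta_0/2 .$$
The minimax theorem now gives $\beta'$ on $H$ and $\beta''$ on $P$ with $\|(\beta'+\beta'')/2-\alpha\|_Q\le\Delta_0/2$.

**Step 4: conclusion.** Let $k_0=\lceil\max\{2C_1,C_2\}V\rceil$, and call a probability vector *sparse* if it has at most $k_0$ nonzero entries. Let $e^*<\infty$ be the largest distance from a probability vector to the set of sparse ones.

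Given $\alpha$, apply Step 3 and replace $\beta''$ by a nearest sparse vector. The result has at most $2k_0$ nonzero entries and is within $4/c_0+e^*/2$ of $\alpha$. Since $(7/8)^6<1/2$, at most six applications of Step 2 make it sparse. Hence
$$e^*\le4/c_0+e^*/2+6(2\tau+1),$$
so $e^*$ is bounded by a universal constant. ∎

## E Proof of Theorem 9

In this appendix, $\lesssim$ and $\asymp$ hide constants that depend only on $p$. We prove that
$$s(1,\gamma)\asymp\Psi_p(d,r,\gamma)\quad\text{and}\quad s(1,\gamma)\ge4\qquad\text{for }d\ge4,\ \ 0<r,\gamma\le1/4.\tag{4}$$
The case $\gamma=0$ follows by taking a limit. Multiplying $R$ by a constant is the same as dividing $r$ and $\gamma$ by that constant, which changes $\Psi_p$ by a bounded factor. So (4), together with Theorems 5 and 6, implies Theorem 9.

Here $\varphi(w)=r\|w\|_q$, and $B_1$ is the Euclidean unit ball. After rescaling, $s(1,\gamma)$ is the largest number of points of $B_1$ that are $\gamma$-shattered by a set
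$$W=\{w:\ \|w\|_2\le1,\ \ r\|w\|_q-\langle w,u\rangle\le\gamma\},\qquad\|u\|_p\le r,\quad\|u\|_2\le1 .$$

### E.1 Upper Bounds on the Dimension

Suppose $W$ $\gamma$-shatters $x_1,\dots,x_N\in B_1$. Put $\nu_j=\sum_ix_{ij}^2$, so that $\sum_j\nu_j\le N$.

**Lemma 17.** For every subspace $F$ with $\dim F\le N/2$, there is a centered Gaussian vector $Z\perp F$ with $\mathbb EZ_j^2\le\nu_j$ for all $j$ and
$$\mathbb E\max_{w\in W}|\langle w,Z\rangle|\ge\gamma N/3.$$
Consequently, if $W\subseteq F+\rho B_1$ for some subspace $F$, then $N\le\max\{2\dim F,\ 9\rho^2/\gamma^2\}$.

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\{g:\sum_ig_ix_i\perp F\}$. Its rank is at least $N/2$. Take $g\sim\mathcal N(0,\Pi)$ and $Z=\sum_ig_ix_i$. The variance bound holds because $\Pi\preceq I$.

Comparing the vectors that realize the patterns $\pm\,\mathrm{sign}(g)$ gives $\max_W|\langle w,Z\rangle|\ge\gamma\|g\|_1$. Moreover,
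$$\mathbb E\|g\|_1=\sqrt{2/\pi}\,\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\ \mathrm{tr}\,\Pi\ge N/3.$$
The last claim follows from $\mathbb E\|Z\|_2\le\sqrt N$. ∎

We always have $N\le d$. Taking $F=\{0\}$ gives $N\le9\gamma^{-2}$. It remains to obtain the other terms of $\Psi_p$.

**The case $p=\infty$.** The set $J=\{j:|u_j|>r/2\}$ has at most $4/r^2$ elements. Each $w\in W$ satisfies $\frac r2\sum_{j\notin J}|w_j|\le\gamma$. Hence $W\subseteq\mathbb R^J+(2\gamma/r)B_1$, and $N\le36/r^2$.

**Notation for $1<p<\infty$.** Let $\bar u=u/r$ and $\xi_j=\mathrm{sign}(\bar u_j)|\bar u_j|^{p-1}$. For nonzero $w\in W$, put $a=\|w\|_q$, $\bar w=w/a$, and
$$Y_j(w)=\frac{|\bar w_j|^q}q+\frac{|\bar u_j|^p}p-\bar u_j\bar w_j.$$
Young's inequality and the definition of $W$ give
$$Y_j(w)\ge0,\qquad\sum_jY_j(w)\le1-\langle\bar u,\bar w\rangle\le\frac\gamma{ra}.\tag{5}$$

**The case $1<p\le2$.** The quantity $Y_j(w)$ is the Bregman divergence of $|\cdot|^q/q$ between $\bar w_j$ and $\xi_j$. Since $q\ge2$, it is $\gtrsim|\bar w_j-\xi_j|^q$. Also $a\le1$. So (5) gives $\|w-a\xi\|_q^q\lesssim\gamma/r$. Thus $W\subseteq\mathbb R\xi+\rho B_1$ with $\rho\lesssim d^{1/2-1/q}(\gamma/r)^{1/q}$. Lemma 17 gives
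$$N\lesssim d^{2/p-1}r^{-2/q}\gamma^{-2/p}.$$

**The case $2<p<\infty$.** Since $\Psi_p\ge1$, we may assume $N\ge8$. Let $a_0=\max_W\|w\|_q$, attained at $w^0$. On $W$ we have $\|w\|_q\le d^{1/2-1/p}$ and $r\|w\|_q\le1+\gamma$. Hence $a_0\le2\Lambda$. Put $\lambda=6/(rN)$.

*Claim.* If $|\bar u_j|\le\zeta$ for all $j$ outside a set $J$ of size at most $N/4$, then
$$\gamma\lesssim a_0\lambda\max\{\zeta,\lambda\}^{p-2}.\tag{6}$$

To prove the claim, let $F$ be spanned by $\xi$ and the vectors $e_j$ with $j\in J$ or $\nu_j>8$. Then $\dim F\le1+N/4+N/8\le N/2$. Take $Z$ from Lemma 17. Young's inequality gives
$$\langle\bar w,\bar u+\lambda Z\rangle\le\tfrac1q+\tfrac1p\|\bar u+\lambda Z\|_p^p.$$
Taylor's theorem and $Z\perp\xi$ give
$$\tfrac1p\|\bar u+\lambda Z\|_p^p\le\tfrac1p+C_p\sum_j\big(|\bar u_j|^{p-2}\lambda^2Z_j^2+\lambda^p|Z_j|^p\big).$$
The same inequalities hold for $-Z$, and $Z_j=0$ on $J$. Using (5), every $w\in W$ therefore satisfies
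$$|\langle w,Z\rangle|\le\frac\gamma{r\lambda}+C_pa_0\big(\zeta^{p-2}\lambda\|Z\|_2^2+\lambda^{p-1}\|Z\|_p^p\big).$$
The first term equals $\gamma N/6$. We have $\mathbb E\|Z\|_2^2\le N$. We also have $\mathbb E\|Z\|_p^p\lesssim N$, because $Z_j=0$ unless $\nu_j\le8$. Taking expectations and applying Lemma 17 proves (6).

We apply the claim twice. First, $\|u\|_2\le1$ allows $\zeta=2/(r\sqrt N)$, and then $\lambda\le3\zeta$. With $a_0\le2/r$, inequality (6) becomes $\gamma\lesssim(r\sqrt N)^{-p}$. That is,
$$N\lesssim r^{-2}\gamma^{-2/p}.$$

Second, let $J$ consist of the coordinates with $|w^0_j|>\sqrt{8/N}$ or $Y_j(w^0)>8\gamma/(ra_0N)$. By $\|w^0\|_2\le1$ and (5), $|J|\le N/4$. Since $|\bar u_j|^p/p\le Y_j(w^0)+|\bar u_j||w_j^0|/a_0$, we may take
$$\zeta\asymp\max\big\{(a_0\sqrt N)^{-1/(p-1)},\ (\gamma\lambda/a_0)^{1/p}\big\}.$$
If the first of these two terms attains the maximum in (6), rearranging gives
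$$\gamma^{p-1}\lesssim a_0\lambda^{p-1}N^{-(p-2)/2}.\tag{7}$$
If the second term or $\lambda$ attains it, rearranging gives $\gamma\lesssim a_0\lambda^{p-1}$. Multiplying by $\gamma^{p-2}\lesssim N^{-(p-2)/2}$, which follows from $N\le9\gamma^{-2}$, gives (7) again. Finally, (7) implies
$$N^{(3p-4)/2}\lesssim\Lambda(r\gamma)^{1-p},$$
which is the last term of $\Psi_p$.

### E.2 Lower Bounds on the Dimension

With $u=0$, the vectors $\gamma\sum_{i\le4}\sigma_ie_i$ lie in $W$. So $s(1,\gamma)\ge4$. It remains to shatter $N$ points for every integer $1\le N\le c_p\Psi_p$, where $c_p>0$ is small enough. In particular, we may assume $N\le d/2$ and $\gamma\sqrt N\le1/4$.

In each case we choose orthonormal vectors $z_1,\dots,z_N$ and a center $w^0$ with $\|w^0\|_2\le3/4$. The vectors
$$w_\sigma=w^0+\gamma\sum_i\sigma_iz_i$$
lie in $B_1$ and $\gamma$-shatter the $z_i$. We must find an admissible $u$ with $r\|w_\sigma\|_q-\langle w_\sigma,u\rangle\le\gamma$ for all $\sigma$.

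**The case $p=\infty$.** Take $z_i=e_i$, $w^0=\frac1{2\sqrt N}\sum_{i\le N}e_i$ and $u=r\sum_{i\le N}e_i$. Then $\|u\|_2\le1$ because $N\le r^{-2}$. Each $w_\sigma$ has nonnegative entries, so $r\|w_\sigma\|_1=\langle w_\sigma,u\rangle$.

**The case $1\le p\le2$.** Take $w^0=e_1/2$ and $u=re_1$. Let the $z_i$ be the normalized indicators of disjoint blocks of $\lfloor(d-1)/N\rfloor\ge d/(4N)$ other coordinates.

If $p=1$, then $r\|w_\sigma\|_\infty=\langle w_\sigma,u\rangle$. Otherwise, by concavity of $t\mapsto t^{1/q}$,
$$r\|w_\sigma\|_q-\langle w_\sigma,u\rangle\lesssim r\,\|w_\sigma-w^0\|_q^q\lesssim r\gamma^qN^{q/2}d^{1-q/2}.$$
This is at most $\gamma$ when $N\le c_pd^{2/p-1}r^{-2/q}\gamma^{-2/p}$.

**The case $2<p<\infty$.** Put
$$h=\Big\lfloor\min\big\{d/2,\ (2r)^{-2p/(p-2)}\big\}\Big\rfloor,\qquad a_1=\tfrac12h^{1/2-1/p},\qquad\omega=\min\Big\{\frac1{4\sqrt N},\ a_1(2r\sqrt N)^{1-p}\Big\}.$$
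Note that $h\ge1$ and $a_1\asymp\Lambda$. Take $z_i=e_i$. Let $w^0$ equal $\omega$ on the first $N$ coordinates, $1/(2\sqrt h)$ on the next $h$, and zero elsewhere. Then $a=\|w^0\|_q\ge a_1$.

Set $u_j=r(w^0_j/a)^{q-1}$, so that $\|u\|_p=r$ and $\langle w^0,u\rangle=ra$. On the first block, $u$ has Euclidean norm at most $r\sqrt N(\omega/a_1)^{q-1}\le1/2$. On the second block, it has Euclidean norm at most $rh^{1/2-1/p}\le1/2$. So $\|u\|_2\le1$.

Since $q\le2$, every real $t$ satisfies
$$|1+t|^q=(1+2t+t^2)^{q/2}\le1+qt+\tfrac q2t^2.$$
Apply this to the first $N$ coordinates of $w_\sigma$, and then use concavity of the $q$-th root. This gives
$$r\|w_\sigma\|_q-\langle w_\sigma,u\rangle\le\gamma X,\qquad X=r\gamma\,a_1^{1-q}N\omega^{q-2}.$$
It remains to check that $X\le1$.

If $\omega=1/(4\sqrt N)$, then $X^{p-1}\lesssim(r\gamma)^{p-1}N^{(3p-4)/2}/\Lambda$. So $X\le1$ by the last term of $\Psi_p$.

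Otherwise $X=2^{p-2}\gamma(r\sqrt N)^p/(ra_1)$. By the third term of $\Psi_p$, it suffices to show $ra_1\gtrsim1$. There are two cases.

- If $h<N$, then $h=\lfloor(2r)^{-2p/(p-2)}\rfloor$, and so $ra_1\gtrsim1$.
- If $h\ge N$, then $\omega<1/(4\sqrt N)$ gives $4a_1\le(2r)^{p-1}N^{(p-2)/2}\le(2r)^{p-1}(2a_1)^p$. Hence $4ra_1\ge1$.

This proves (4), and with it Theorem 9. ∎
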